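\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\ba{\boldsymbol{a}}\def\bb{\boldsymbol{b}}\def\be{\boldsymbol{e}}
\def\bh{\boldsymbol{h}}\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}\def\bx{\boldsymbol{x}}\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}\def\bX{\boldsymbol{X}}\def\bV{\boldsymbol{V}}
\def\bI{\boldsymbol{I}}\def\bbeta{\boldsymbol{\beta}}
\def\bep{\boldsymbol{\varepsilon}}
\def\hbeta{\widehat{\beta}}\def\hbbeta{\widehat{\bbeta}}
\def\binit{\hbbeta^{(init)}}\def\hsigma{\widehat{\sigma}}
\def\eps{\epsilon}\def\lam{\lambda}\def\scrA{\mathscr{A}}

\begin{document}

\title[Coverage of low-dimensional projection intervals]
{A Direct Proof of Coverage for Low-Dimensional Projection Confidence Intervals}
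\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhang and Zhang on confidence
intervals for individual coefficients in high-dimensional linear regression, including the
verification of its hypotheses for the scaled Lasso. The sparsity condition, design condition,
range of penalty levels and probability bounds are the original ones. The simplification lies in
the verification, where a single scalar inequality controls the coefficient error and the noise
level error together. We also show that the original assertion about linear combinations of
coefficients is false as stated, and prove it under a condition that can be computed from the design.
\end{abstract}

\maketitle

\section{Introduction}
Regularized estimators recover a sparse regression vector when the number of variables $p$
exceeds the sample size $n$, but their bias is too large for them to serve as centers of
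confidence intervals of width $n^{-1/2}$. Zhang and Zhang \cite{ZZ14} removed this bias with a
one-step correction, the low-dimensional projection estimator (LDPE). Related constructions were
studied in \cite{vdGBRD14,JM14}, and extensions to groups of coefficients and to linear
functionals in \cite{vdGS15,CG17,CCG21}.

The main theorem of \cite{ZZ14}, Theorem 1 there, makes three assertions: a Gaussian expansion for
each coefficient, a finite-sample Student tail bound, and asymptotically exact coverage for sparse
linear combinations. It assumes error bounds for an initial estimator of the coefficients and for
an estimator of the noise level. Given these bounds, the first two assertions take only a few lines.
Most of the work is in establishing the bounds. For the scaled Lasso this is Theorem 4(i)
of \cite{ZZ14}, whose proof rests on Theorem 2 of Sun and Zhang \cite{SZ12}.

We know of three approaches to such bounds. In \cite{SZ12}, an oracle inequality for the ordinary
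Lasso is applied over a range of penalty levels, and the noise level estimator is then located
through the derivative of a profile loss. In \cite{vdG14,vdGS15}, the noise level estimator is
bounded first and a Lasso oracle inequality is applied afterwards. That approach needs a bound on
the $\ell_1$ norm of the coefficient vector, which \cite{ZZ14} does not assume. The third approach,
due to Belloni, Chernozhukov and Wang \cite{BCW11,BCW14}, is the closest to ours. They work with the
square-root form of the objective, bound the residual norm from below by convexity, and expand its
square. Their main results bound the prediction error, for coefficients that are exactly sparse
\cite{BCW11} or have a sparse approximation in the prediction norm \cite{BCW14}.

We borrow these two devices and run the argument in one unknown, the $\ell_1$ error multiplied by
the penalty level. The noise level error and the prediction error are both bounded by explicit
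functions of this unknown, and the design condition then gives an inequality for it alone. This
yields the LDPE theorem under the capped-$\ell_1$ sparsity condition of \cite{ZZ14}, with no
oracle inequality or Lasso path as an intermediate step.

Two limits should be stated at the outset. First, the passage from the error bounds to the first two
assertions is already an application of H\"older's inequality and rotation invariance. We follow
\cite{ZZ14} there and claim no simplification of that step by itself. What becomes simpler is the
complete proof, from the assumptions on the model to the confidence interval. Second, the third
assertion cannot be proved in its stated form, because it is false. We give an example in which the
intervals for two coefficients are valid while the coverage for their sum tends to zero, and we
prove a corrected statement. All statements and numbers quoted from \cite{ZZ14} refer to its arXiv version.

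\section{Methodology}
We recall the procedure of \cite{ZZ14} for the model
\begin{equation}\label{LM}
\by=\bX\bbeta+\bep,\qquad \bep\sim N(0,\sigma^2\bI),
\end{equation}
where $\sigma>0$, $n,p\ge2$, and $\bX=(\bx_1,\ldots,\bx_p)\in\R^{n\times p}$ is deterministic.
For $\bv\in\R^n$ write $\|\bv\|_n=\|\bv\|_2/\sqrt n$. The columns satisfy $\|\bx_j\|_n=1$.
We denote by $\be_j$ the coordinate vectors of $\R^p$, by $\Phi$ the $N(0,1)$ distribution function,
and by $\Phi_k$ the Student distribution function with $k$ degrees of freedom. For $0<\eps\le1$ put
\[
\sigma^*=\|\bep\|_n,\qquad \lam_\eps=\sqrt{(2/n)\log(p/\eps)},\qquad \lam_{univ}=\sqrt{(2/n)\log p}.
\]

\subsection{Bias correction}
Let $\bz_1,\ldots,\bz_p\in\R^n$ be score vectors determined by $\bX$, with signs chosen so that
$\bz_j^T\bx_j>0$. Given an initial estimator $\binit$, the LDPE $\hbbeta$ has coordinates
\begin{equation}\label{LDPE}
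\hbeta_j=\hbeta_j^{(init)}+\bw_j^T(\by-\bX\binit),\qquad \bw_j=\bz_j/(\bz_j^T\bx_j).
\end{equation}
Its bias and noise factors are $\eta_j=\max_{k\ne j}|\bz_j^T\bx_k|/\|\bz_j\|_2$ and
$\tau_j=\|\bw_j\|_2$. Throughout, $\bh=\binit-\bbeta$.

\subsection{Specific implementations}
The scaled Lasso minimizes $\|\by-\bX\bb\|_n^2/(2t)+t/2+\lam_0\|\bb\|_1$ over $\bb$ and the
scale $t$. Minimizing over $t$ first gives the square-root form
\begin{equation}\label{SL}
\binit\in\mathop{\rm arg\,min}_{\bb}\big\{\|\by-\bX\bb\|_n+\lam_0\|\bb\|_1\big\},\qquad
\hsigma=\|\by-\bX\binit\|_n.
\end{equation}

Our theorems allow arbitrary scores, and the following choice matters only for the counterexample.
In \cite{ZZ14}, $\bz_j$ is the residual at a minimizer of
$\|\bx_j-\sum_{k\neq j}b_k\bx_k\|_n^2/2+\lam\|\bb\|_1$, so that $\eta_j$ and $\tau_j$ are functions of
$\lam$. When the bound $\eta_j(\lam)\le\sqrt{2\log p}$ is attainable, the \emph{default rule} in
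Table 1 of that paper finds the largest level $\lam^*$ satisfying it. It then uses the smallest $\lam$
with $\tau_j(\lam)\le(1+\kappa_0)\tau_j(\lam^*)$, for a given $\kappa_0\in[0,1]$.

\subsection{Confidence intervals}
For $\ba\in\R^p$ let $\bw_{\ba}=\sum_ja_j\bw_j$. When $\bw_{\ba}\neq0$, extend the two factors by
\[
\tau(\ba)=\|\bw_{\ba}\|_2,\qquad \eta(\ba)=\|\ba-\bX^T\bw_{\ba}\|_\infty/\tau(\ba).
\]
Then $\tau(\be_j)=\tau_j$ and $\eta(\be_j)=\eta_j$. Moreover, $\tau^2(\ba)=\ba^T\bV\ba$ for the matrix
$\bV=(\bw_j^T\bw_k)_{p\times p}$ of \cite{ZZ14}. The confidence interval for $\ba^T\bbeta$ at level
$1-\alpha$ is given by
\begin{equation}\label{CI}
|\ba^T(\hbbeta-\bbeta)|\le\hsigma\,\tau(\ba)\,\Phi^{-1}(1-\alpha/2).
\end{equation}

\section{Theoretical Results}
We first state the coverage theorem for a general initial estimator, then verify its conditions for
the scaled Lasso, and finally discuss sparse linear combinations. All proofs are in the Appendix.

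\subsection{Confidence intervals under generic error bounds}
For fixed constants $C_1,C_2$ and a sparsity index $s>0$, consider the conditions
\begin{align}
P\big\{\|\bh\|_1\ge C_1s\sigma^*\lam_\eps\big\}&\le\eps,\label{C1}\\
P\big\{|\hsigma/\sigma^*-1|\ge C_2s\lam_\eps^2\big\}&\le\eps.\label{C2}
\end{align}
For $\eta^*>0$ let $\scrA(\eta^*)=\{\ba:\bw_{\ba}\ne0,\ \eta(\ba)\le\eta^*\}$.

\begin{theorem}\label{th-1}
Suppose that (\ref{C1}) holds and $\eta^*C_1s\lam_\eps\le\eps_n'$.\\
(i) With probability at least $1-\eps$,
\[
|\ba^T(\hbbeta-\bbeta)-\bw_{\ba}^T\bep|\le\tau(\ba)\sigma^*\eps_n'
\quad\hbox{for all }\ba\in\scrA(\eta^*).
\]
(ii) Suppose also that (\ref{C2}) holds and $C_2s\lam_\eps^2\le\eps_n''<1$. For each
$\ba\in\scrA(\eta^*)$ and $t\ge(1+\eps_n')/(1-\eps_n'')$,
\[
P\big\{|\ba^T(\hbbeta-\bbeta)|\ge\tau(\ba)\hsigma t\big\}
\le2\Phi_{n-1}\big(-(1-\eps_n'')t+\eps_n'\big)+2\eps.
\]
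(iii) Suppose further that $\max(\eps,\eps_n',\eps_n'')\to0$ as $n\to\infty$. For fixed $M\ge1$ and
$\alpha\in(0,1)$, the probability of (\ref{CI}) tends to $1-\alpha$ uniformly over
$\ba\in\scrA(M\eta^*)$.
\end{theorem}

For $\ba=\be_j$ with $\eta_j\le\eta^*$, parts (i) and (ii) are the first two assertions of
Theorem 1 in \cite{ZZ14}, with the same constants. Part (iii) replaces the third assertion.

\begin{remark}
We use (\ref{C1}) and (\ref{C2}) at one value of $\eps$. In \cite{ZZ14} they are assumed for all
$\eps\in[\alpha_0/p^2,1]$, with a fixed $\alpha_0\in(0,1)$. In that setting the requirement
$\eps\to0$ is no restriction when $p\to\infty$, since replacing $\eps$ by $\min(\eps,1/p)$ at most
doubles $\lam_\eps^2$.
\end{remark}

\subsection{Checking conditions by a scalar inequality}
Assume the capped-$\ell_1$ sparsity condition
\begin{equation}\label{sparse}
\sum_{j=1}^p\min\big\{|\beta_j|/(\sigma\lam_{univ}),1\big\}\le s,
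\end{equation}
and let $S=\{j:|\beta_j|>\sigma\lam_{univ}\}$. For the design, assume the compatibility condition
\cite{vdGB09}
\begin{equation}\label{compat}
c_0\|\bu_S\|_1^2\le|S|\,\|\bX\bu\|_n^2\quad\hbox{whenever}\quad\|\bu_{S^c}\|_1\le\xi\|\bu_S\|_1.
\end{equation}
This is written $\kappa^2(\xi,S)\ge c_0$ in \cite{ZZ14}. It holds trivially when $S$ is empty.

\begin{theorem}\label{th-2}
Let $\xi>1$, $A>(\xi+1)/(\xi-1)$ and $c_0>0$. There are positive constants $C$ and $\mu_*$,
depending only on $\{A,\xi,c_0\}$, with the following property. Suppose (\ref{sparse}) and
(\ref{compat}) hold, $\max(s,1)\lam_\eps^2\le\mu_*$, and $\lam_0=A\lam_\eps$. Then, with probability
at least $1-\eps$, every solution of (\ref{SL}) satisfies
\begin{equation}\label{main}
|\hsigma-\sigma^*|\le\lam_0\|\bh\|_1<Cs\lam_0^2\sigma^*.
\end{equation}
In particular, (\ref{C1}) and (\ref{C2}) hold with $C_1=AC$ and $C_2=A^2C$.
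\end{theorem}

The hypotheses are those of Theorem 4(i) in \cite{ZZ14}. Taking $\eps=1/p$ in Theorems \ref{th-1}
and \ref{th-2}, we find that the interval for $\beta_j$ has limiting coverage $1-\alpha$ when
$p\to\infty$, $\eta_j=O(\sqrt{\log p})$ and $\max(s,1)\log p=o(\sqrt n)$.

\subsection{Sparse linear combinations}
The third assertion of Theorem 1 in \cite{ZZ14} is that, for fixed $m$, the infimum of the coverage of
(\ref{CI}) over
\begin{equation}\label{class}
\big\{\ba:\|\ba\|_0\le m,\ \max_j|a_j|\eta_j\le\eta^*\big\}
\end{equation}
tends to $1-\alpha$. Rescaling $\ba$ does not change the coverage, so the second constraint has an
effect only if it is read as $\eta_j\le\eta^*$ on the support of $\ba$. With this reading, the
assertion follows from Theorem \ref{th-1}(iii) under either of two further conditions.

\begin{proposition}\label{prop-1}
Suppose $1\le\|\ba\|_0\le m$ and $\eta_j\le\eta^*$ on the support of $\ba$.\\
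(i) If $\ba^T\bV\ba\ge c\sum_ja_j^2V_{jj}$ with $c>0$, then $\ba\in\scrA(\sqrt{m/c}\,\eta^*)$.\\
(ii) If $\tau_j\le K/\sqrt n$ on the support of $\ba$ and $2mK\eta^*\le\sqrt n$, then
$\ba\in\scrA(2mK\eta^*)$.
\end{proposition}

Part (i) always applies when $m=1$. Part (ii) covers the case $\tau_j=O(n^{-1/2})$, which is the
case of interest in \cite{ZZ14}. For fixed $m,K$ and $s\ge1$, its last condition holds for large $n$
because $\eps_n'\to0$. Some further condition is necessary, under either reading of (\ref{class}).

\begin{proposition}\label{prop-2}
Let $p=2n$ and $\bx_1^T\bx_2/n=\rho=\sqrt{1-1/n}$, and let all other columns be orthogonal to
$\bx_1$ and $\bx_2$. Let $\bbeta=\sigma\lam_{univ}\be_1$, $s=1$ and $\eta^*=\sqrt{2\log p}$.
Use (\ref{SL}) with $\lam_0=4\lam_{univ}$, and choose $\bz_1,\bz_2$ by the default rule.
Then, for large $n$, $\eta_1=\eta_2\le\eta^*$, and (\ref{C1}) and (\ref{C2}) hold for all
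$\eps\in[p^{-3},1]$, with $\eps_n',\eps_n''\to0$. However, for $\ba=\be_1+\be_2$ the probability of
(\ref{CI}) tends to zero.
\end{proposition}

In this example the noise terms of $\hbeta_1$ and $\hbeta_2$ nearly cancel in the sum, while their
biases do not. The need for the variance of a linear functional to dominate its bias is
emphasized in \cite{CCG21}, where an extra constraint on the score enforces it. The lower
bound on the variance behind Proposition \ref{prop-1}(ii) adapts an argument of \cite{JM14} for
single coordinates.

\section{Discussion}
The proof of Theorem \ref{th-2} uses one property of the scaled Lasso: its objective value does not
exceed that of $\bbeta$. An analysis through the ordinary Lasso must first show that the effective
penalty $\hsigma\lam_0$ dominates the noise, although $\hsigma$ depends on the error being bounded.
The profile loss in \cite{SZ12} and the assumption on $\|\bbeta\|_1$ in \cite{vdGS15} both serve
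to break this circle. Here it does not arise, and the bound for $\hsigma$ is the first
inequality of (\ref{main}).

The probability bound is also more elementary than in \cite{ZZ14}. The strict inequality
$A>(\xi+1)/(\xi-1)$ leaves room to treat $\bX^T\bep$ and $\sigma^*$ separately, and two Chernoff
bounds then replace the Student tail estimate of \cite{SZ12} and Stirling's formula.

We have not optimized $C$ and $\mu_*$, and do not recover the explicit values listed after
Theorem 4 of \cite{ZZ14}. The further results of that paper on thresholding, least squares
refitting and random designs are not treated here.

\section{Appendix}

\noindent{\bf Proof of Theorem \ref{th-1}.}
By (\ref{LM}) and (\ref{LDPE}),
\[
\ba^T(\hbbeta-\bbeta)=\bw_{\ba}^T\bep+(\ba-\bX^T\bw_{\ba})^T\bh.
\]
Put $T=\ba^T(\hbbeta-\bbeta)/\tau(\ba)$ and $U=\bw_{\ba}^T\bep/\tau(\ba)$. H\"older's inequality gives
$|T-U|\le\eta(\ba)\|\bh\|_1$, so (i) follows from (\ref{C1}).

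Let $W=|U|/\sigma^*$, $t>0$ and $\delta=\eps_n'+t\eps_n''$. Outside an event of probability at most
$2\eps$, we have $|T-U|\le\sigma^*\eps_n'$ and $|\hsigma-\sigma^*|\le\sigma^*\eps_n''$, and hence
\begin{equation}\label{compare}
\big|(|T|-t\hsigma)/\sigma^*-(W-t)\big|\le\delta.
\end{equation}
By rotation invariance, $W$ is distributed as $|\varepsilon_1|/\sigma^*$ for every $\ba$.

For (ii), $|T|\ge t\hsigma$ and (\ref{compare}) imply $W\ge t-\delta\ge1$. Let
$R^2=\sum_{i\ge2}\varepsilon_i^2/(n-1)$. Since $(\sigma^*)^2$ is a weighted average of
$\varepsilon_1^2$ and $R^2$, $|\varepsilon_1|\ge\sigma^*$ implies $R\le\sigma^*$. Thus
\[
P\{W\ge t-\delta\}\le P\{|\varepsilon_1|/R\ge t-\delta\}=2\Phi_{n-1}(\delta-t).
\]

For (iii), replace $(\eta^*,\eps_n')$ by $(M\eta^*,M\eps_n')$ and take $t=\Phi^{-1}(1-\alpha/2)$.
By (\ref{compare}), the coverage lies between $P\{W\le t-\delta\}-2\eps$ and
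$P\{W\le t+\delta\}+2\eps$. These bounds do not depend on $\ba$. Both tend to $1-\alpha$, since
$\delta\to0$ and $\sigma^*/\sigma\to1$ in probability. $\hfill\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th-2}.}
Choose $B>1$ with $\theta=B^2/A<(\xi-1)/(\xi+1)$, so that
\[
g=\frac{1-\theta}{2}-\frac1{1+\xi}>0.
\]
Choose $C$ with $1/C+\sqrt{5/(c_0C)}<g$, and require $\mu_*\le1/(A^2C)$. Then
$\mu=s\lam_0^2$ lies in $(0,1/C]$. We prove (\ref{main}) on the event
\[
\Omega=\big\{\|\bX^T\bep\|_\infty/n\le B\sigma\lam_\eps,\ \ \sigma\le B\sigma^*\big\}.
\]
This part is deterministic. Dividing $\by,\bbeta,\bep,\sigma$ by $\sigma^*$ divides the
solutions of (\ref{SL}) by $\sigma^*$, so we may assume $\sigma^*=1$. Let $D=\lam_0\|\bh\|_1$.
On $\Omega$, H\"older's inequality, (\ref{sparse}) and $B<A$ give
\[
|\bep^T\bX\bh|/n\le\theta D,\qquad |S|\le s,\qquad
\lam_0\|\bbeta_{S^c}\|_1\le\lam_0s\sigma\lam_{univ}\le\mu.
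\]

By the Cauchy--Schwarz inequality, $\hsigma=\|\bep-\bX\bh\|_n\ge\bep^T(\bep-\bX\bh)/n\ge1-\theta D$.
Comparing the objective in (\ref{SL}) at $\binit$ and at $\bbeta$, we obtain
\begin{equation}\label{basic}
-\theta D\le\hsigma-1\le\lam_0\big(\|\bbeta\|_1-\|\bbeta+\bh\|_1\big)
\le\min\big\{D,\ 2\lam_0\|\bh_S\|_1+2\mu-D\big\}.
\end{equation}
The last step bounds $|\beta_j|-|\beta_j+h_j|$ by $|h_j|$, or alternatively by $2|\beta_j|-|h_j|$
for $j\notin S$. In particular $|\hsigma-1|\le D$, which is the first inequality of (\ref{main}).
Expanding $\hsigma^2$ now gives
\begin{equation}\label{pred}
\|\bX\bh\|_n^2=\hsigma^2-1+2\bep^T\bX\bh/n\le D^2+4D.
\end{equation}
Moreover,
\begin{equation}\label{nsp}
\|\bh_S\|_1\le\|\bh\|_1/(1+\xi)+\sqrt{s/c_0}\,\|\bX\bh\|_n.
\end{equation}
Indeed, the first term suffices if $\|\bh_{S^c}\|_1>\xi\|\bh_S\|_1$, and otherwise the second
suffices by (\ref{compat}). (Inequalities of this form are known as robust null space
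properties \cite{FR13}.)

The outer terms of (\ref{basic}) give $(1-\theta)D/2\le\mu+\lam_0\|\bh_S\|_1$. Inserting
(\ref{nsp}) and (\ref{pred}), we reach the scalar inequality
\[
gD\le\mu+\sqrt{\mu(D^2+4D)/c_0}.
\]
If $D\ge C\mu$, division by $D$ gives $g\le1/C+\sqrt{(\mu+4/C)/c_0}\le1/C+\sqrt{5/(c_0C)}$,
contrary to the choice of $C$. Hence $D<C\mu$, and (\ref{main}) holds on $\Omega$.

It remains to bound $P(\Omega^c)$. We use the standard inequalities
$P\{|N(0,1)|>x\}\le e^{-x^2/2}$ for $x\ge0$ and $P\{\chi_n^2<nv\}\le(ve^{1-v})^{n/2}$ for $0<v<1$.
Take $v=B^{-2}$ and $c=v-1-\log v>0$. Since $\lam_\eps^2\le\mu_*$, we have
$n/2\ge\log(p/\eps)/\mu_*$. Since also $\eps/p\le1/2$, a union bound gives, for $\mu_*\le c$,
\[
P(\Omega^c)\le p(\eps/p)^{B^2}+(\eps/p)^{c/\mu_*}\le\eps\big(2^{1-B^2}+2^{1-c/\mu_*}\big).
\]
As $B>1$, this is at most $\eps$ once $\mu_*$ is small enough in terms of $B$. $\hfill\square$

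\medskip
\noindent{\bf Proof of Proposition \ref{prop-1}.}
Since $\|\be_j-\bX^T\bw_j\|_\infty=\eta_j\tau_j$,
\[
d:=\|\ba-\bX^T\bw_{\ba}\|_\infty\le\eta^*\sum_j|a_j|\tau_j.
\]
In (i), $\tau(\ba)>0$ and the sum is at most $\sqrt{m/c}\,\tau(\ba)$ by the Cauchy--Schwarz inequality.
In (ii), $d\le mK\eta^*\|\ba\|_\infty/\sqrt n\le\|\ba\|_\infty/2$. The columns of $\bX$ have
length $\sqrt n$, so
\[
\sqrt n\,\tau(\ba)\ge\|\bX^T\bw_{\ba}\|_\infty\ge\|\ba\|_\infty-d\ge\|\ba\|_\infty/2.
\]
Therefore $d/\tau(\ba)\le2mK\eta^*$. $\hfill\square$

\medskip
\noindent{\bf Proof of Proposition \ref{prop-2}.}
Here $S$ is empty, so Theorem \ref{th-2} applies for large $n$ with $A=2$, $\xi=4$, $c_0=1$ and
$\eps=p^{-3}$, for which $\lam_\eps=2\lam_{univ}$. Conditions (\ref{C1}) and (\ref{C2}) then hold
for all $\eps\in[p^{-3},1]$ after $C_1$ and $C_2$ are multiplied by 2 and 4. We may take
$\eps_n'=O(n^{-1/2}\log p)$ and $\eps_n''=O(n^{-1}\log p)$.

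With probability tending to one, $\|\bX^T\bep\|_\infty/n\le2\sigma\lam_{univ}$ and
$3\sigma/4<\|\by\|_n<2\sigma$. On this event $\|\bX^T\by\|_\infty/n\le3\sigma\lam_{univ}<\lam_0\|\by\|_n$,
so every $\bb\ne0$ satisfies
\[
\|\by-\bX\bb\|_n\ge\|\by\|_n-\by^T\bX\bb/(n\|\by\|_n)>\|\by\|_n-\lam_0\|\bb\|_1.
\]
Thus $\binit=0$ and $\hsigma<2\sigma$.

For $0<\lam\le\rho$, the Lasso residuals are $\bz_1=\bx_1-(\rho-\lam)\bx_2$ and
$\bz_2=\bx_2-(\rho-\lam)\bx_1$. The optimality conditions for $\bz_1$ hold because
$\bx_2^T\bz_1=n\lam$ and $\bx_k^T\bz_1=0$ for $k\ge3$, and $\bz_2$ is symmetric. Consequently, for $j=1,2$,
\[
\eta_j(\lam)=\frac{n\lam}{\sqrt{1+n\lam^2}},\qquad
\tau_j(\lam)=\frac{\sqrt{1+n\lam^2}}{1+\rho n\lam},\qquad
r:=\eta_j(\lam)\tau_j(\lam)=\frac{n\lam}{1+\rho n\lam}\le\frac1\rho.
\]
The function $\eta_j$ increases from 0 to $\rho\sqrt n$ on $(0,\rho]$ and is constant afterwards.
For large $n$, therefore, $\lam^*<\rho$, $\eta_j(\lam^*)=\eta^*$ and
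$\tau_j(\lam^*)\le1/(\rho\eta^*)\to0$. Since $\tau_j(\lam)\ge1/2$ for $\lam\le1/n$, the default rule
selects the same $\lam\in(1/n,\lam^*]$ for both indices. At this level $\eta_1=\eta_2\le\eta^*$ and $r\ge1/2$.

For $\ba=\be_1+\be_2$, the vector $\bw_{\ba}$ is a multiple of $\bx_1+\bx_2$ with
$\bw_{\ba}^T\bx_1=1+r$. Hence
\[
\tau(\ba)=(1+r)\sqrt{2/\{n(1+\rho)\}}\le3r\sqrt{2/n}.
\]
When $\binit=0$, it follows that
\[
\frac{\ba^T(\hbbeta-\bbeta)}{\sigma\tau(\ba)}
=\frac{r\beta_1+\bw_{\ba}^T\bep}{\sigma\tau(\ba)}
\ge\frac{\sqrt{\log p}}{3}+\frac{\bw_{\ba}^T\bep}{\sigma\tau(\ba)}.
\]
The last term is $N(0,1)$, whereas (\ref{CI}) and $\hsigma<2\sigma$ bound the left-hand side by
$2\Phi^{-1}(1-\alpha/2)$. The coverage therefore tends to zero. $\hfill\square$

\end{document}
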